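# Learning Where to Truncate in Monte Carlo Policy Evaluation: a Sharp Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo policy evaluation becomes more accurate when a budget of $\Lambda$ transitions is spent on trajectories of suitably chosen lengths. The best schedule depends on unknown reward covariances. How much is lost by having to learn it? The existing guarantee, proved by Poiani, Nobili, Metelli and Restelli for their algorithm RIDO, controls only a surrogate of the error. It loses a factor 4 against the variance $\mathrm{OPT}$ of the best schedule, and it contains a further first-order term, caused by negative covariances, whose necessity was left open. We show that RIDO does incur this term and that it can be avoided. We give an unbiased, parameter-free algorithm whose true mean squared error at horizon $T$ is at most $(1+\epsilon)\mathrm{OPT}+\mathcal O(T^4/(\epsilon\Lambda)^2)$, for all $\epsilon\in(0,1]$ at once and for arbitrarily dependent bounded rewards. In the undiscounted case, for small $\epsilon$ and large budgets, no algorithm or estimator can improve this remainder by more than a constant factor. With discounting, the effective horizon replaces $T$, and our bounds match up to a factor $\ln^3\Lambda$.

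## 1 Introduction

In Reinforcement Learning, the expected return of a policy is often estimated by Monte Carlo simulation. The agent is given a horizon $T$ and a budget of $\Lambda$ transitions, and it normally collects $\Lambda/T$ complete episodes. If the simulator can be reset, it may instead *truncate* some episodes and use the savings to start new ones.

Poiani et al. (2023a) derived a truncation schedule from the discount factor alone. Poiani et al. (2023b) then proposed RIDO, which learns the schedule from the observed rewards, and compared it with the best schedule for the instance at hand. To our knowledge, theirs is the strongest guarantee for this problem. It has three limitations: it ignores the bias of adaptive sampling, it loses a constant factor, and it has an extra term of order $1/\Lambda$ when rewards are negatively correlated. The authors ask whether this term comes from their proof, from their algorithm, or from the problem. Two examples show what a better method must cope with.

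**Example 1.** Let $T=3$, let $Z$ be a fair bit, and let the rewards be $R_0=\gamma(1-a)Z$, $R_1=1-Z$ and $R_2=0$, where $\gamma$ is the discount factor and $a\in(0,1)$ is small. The first two discounted rewards almost cancel. Stopping even a modest fraction of the trajectories between them destroys the cancellation.

**Example 2.** Suppose that an early reward is noisy and that a late reward has been zero in every episode so far. If the late reward is always zero, long trajectories are wasted. If it is merely rare, they are needed.

**Original Contributions and Outline.** After fixing notation (Section 2), we express the error through the variances of the tail returns and show that the extra term is really incurred by RIDO (Section 3). In Section 4 we present **H**ull-based **A**daptive **L**ength **T**uning (HALT). Our main result, Theorem 4.1, removes all three limitations: it bounds the true mean squared error (MSE), with leading constant 1, whatever the signs of the covariances. Section 5 gives lower bounds that match its remainder up to a constant for undiscounted problems, and up to logarithms for discounted ones. All proofs are in Appendix A.

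## 2 Backgrounds and Notation

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $|x|=\sum_t x_t$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Reward Processes.** A policy and an environment induce a law of the rewards $(R_0,\dots,R_{T-1})\in[0,1]^T$, which we call an *instance*. No Markov property is assumed. A trajectory of length $h$ costs $h$ transitions and reveals the first $h$ rewards of an independent draw. For $\gamma\in(0,1]$, the target and the effective horizon are
$$J=\sum_{t=0}^{T-1}\gamma^t\,\mathbb E R_t,\qquad H=\sum_{t=0}^{T-1}\gamma^t\le T.$$

**Data Collection Strategies.** A data collection strategy (DCS) is an integer vector $n_0\ge\dots\ge n_{T-1}\ge1$, where $n_t$ is the number of observations of $R_t$. The associated estimator is $\hat J_n=\sum_t\gamma^t\bar R_t$, where $\bar R_t$ averages those observations. For deterministic $n$ it is unbiased, and its variance is (Poiani et al., 2023b, Theorem 3.2)
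$$F(n)=\sum_{t=0}^{T-1}\frac{f_t}{n_t},\qquad f_t=\gamma^{2t}\,\mathbb V\mathrm{ar}(R_t)+2\sum_{t'>t}\gamma^{t+t'}\,\mathbb C\mathrm{ov}(R_t,R_{t'}). \tag{1}$$
The benchmark is $\mathrm{OPT}=\min\{F(n):|n|\le\Lambda\}$. When a random DCS $N$ depends on the rewards being averaged, $F(N)$ is only a *surrogate* of the error.

**The Guarantee of RIDO.** RIDO works in mini-batches of $b\ge2T$ transitions. After a first uniform batch, it minimizes an optimistic estimate of $F$ over real vectors $n_0\ge\dots\ge n_{T-1}\ge1$ with $|n|\le b$. It then rounds down and gives the leftover transitions to the earliest steps. With the constants from its proof, Theorem 4.1 of Poiani et al. (2023b) states that, with probability at least $1-\delta$,
$$F(N)\le4\,\mathrm{OPT}+\frac{2b}{\Lambda}\sum_{t:f_t<0}|f_t|+192\Big(\frac b\Lambda\Big)^{3/2}H^2\ln\beta,\qquad \beta=\frac{6(T+T^2)\Lambda^2}{b\delta}. \tag{2}$$

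## 3 Toward Optimal Adaptive Strategies

Let $Y_h=\sum_{t=h}^{T-1}\gamma^tR_t$ and $V_h=\mathbb V\mathrm{ar}(Y_h)$, so that $f_t=V_t-V_{t+1}$. Call a nonnegative vector $W=(W_0,\dots,W_T)$ with $W_T=0$ a *profile*, and call a real vector $x_0\ge\dots\ge x_{T-1}>0$ a *schedule*. With $x_{-1}=\infty$, put
$$F_W(x)=\sum_{t=0}^{T-1}\frac{W_t-W_{t+1}}{x_t}=\sum_{t=0}^{T-1}W_t\Big(\frac1{x_t}-\frac1{x_{t-1}}\Big). \tag{3}$$
Then $F=F_V$. The last sum has no negative terms: stopping trajectories at length $h$ is charged in proportion to $V_h$.

Let $\bar W$ be the greatest convex minorant of $W$ on $\{0,\dots,T\}$. Its *slopes* $w_t=\bar W_t-\bar W_{t+1}$ are nonnegative and nonincreasing. Define
$$\Psi(W)=\sum_t\sqrt{w_t},\qquad \ell_W(\lambda)=\#\{t:w_t>\lambda\},\qquad h_x(z)=\#\{t:x_t>z\}.$$

**Lemma 3.1.** *Let $W$ be a profile and $x$ a schedule.*

*(i) For $\lambda>0$, the length $\ell_W(\lambda)$ minimizes $W_h+\lambda h$, and $W=\bar W$ at this length.*

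*(ii) We have*
$$F_W(x)+|x|=\int_0^\infty\Big(\frac{W_{h_x(z)}}{z^2}+h_x(z)\Big)dz,\qquad 2\Psi(W)=\int_0^\infty\min_h\Big(\frac{W_h}{z^2}+h\Big)dz.$$

*(iii) $F_W(x)\,|x|\ge\Psi(W)^2$. If all slopes are positive, equality holds for $x_t\propto\sqrt{w_t}$.*

Part (iii) is due to Kahalé (2020, Theorem 3.1). It gives $\mathrm{OPT}\ge\Psi(V)^2/\Lambda$. Part (ii) splits the choice of a schedule into the choice of one length for each price $\lambda=z^2$, and our analysis rests on this form.

Equation (3) also shows that rounding is delicate, because it may stop trajectories where $V_h$ is large. This happens to RIDO.

**Proposition 3.2.** *Run RIDO on Example 1 with $b=6$ and fixed $\delta$. As $\Lambda\to\infty$ along multiples of 6,*
$$\Lambda F(N)\to\frac{\gamma^2(1+2a^2)}4\ \text{ in probability},\qquad\text{while}\qquad\Lambda\,\mathrm{OPT}\le\frac{3\gamma^2a^2}4.$$

The ratio is unbounded as $a\to0$. Hence the middle term of (2) cannot be deleted for RIDO with its rounding rule, even if 4 is replaced by a larger constant.

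## 4 Hull-based Adaptive Length Tuning

HALT learns a schedule from a pilot of complete trajectories and estimates $J$ from fresh data. It chooses the size of the pilot from the data. From $2m$ complete trajectories, it computes the profile
$$\hat V_h=\frac1{2m}\sum_{i=1}^m\big(Y_h^{(2i-1)}-Y_h^{(2i)}\big)^2,$$
the slopes $\hat w_t$ of its convex minorant, and the schedule
$$x^{(m)}_t=\sqrt{\max\{\hat w_t,\ H/m\}}. \tag{4}$$
The floor $H/m$ protects against the unseen rewards of Example 2.

> **Algorithm 1 (HALT).** Require $\Lambda\ge16T$. Set $q=\Lambda/(16T)$ and $\kappa=T\sqrt H$.
>
> 1. For $m=1,2,4,\dots$, extend the pilot to $2m$ complete trajectories and compute $x^{(m)}$. Stop at the first value $m=M$ for which $m^{3/2}|x^{(m)}|\ge\kappa q$.
> 2. Set $y=(\Lambda-4MT)\,x^{(M)}/|x^{(M)}|$.
> 3. Draw a single $U$ uniformly from $[0,1)$, and set $N_t=\lfloor y_t+U\rfloor+1$ for all $t$.
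> 4. Collect new trajectories according to $N$, and return $\hat J_N$ computed from these alone.

### 4.1 Computing the Schedule

A lower convex hull takes $\mathcal O(T)$ operations, so no solver is needed. Since $|x^{(m)}|\ge\kappa/\sqrt m$, the test in Step 1 succeeds once $m\ge q$. Hence $M<2q$, and
$$\frac{\Lambda}{\Lambda-4MT}\le1+\frac M{2q}\le2. \tag{5}$$
The total cost is at most $2MT+|y|+2T\le\Lambda$. Because $U$ is shared by all steps, $N$ is a DCS, and equal entries of $y$ stay equal after rounding.

### 4.2 Theoretical Analysis

**Theorem 4.1.** *Let $\Lambda\ge16T$ and $\Gamma=HT^3/\Lambda^2$. On every instance, HALT uses at most $\Lambda$ transitions, is unbiased, and satisfies*
$$\mathrm{MSE}\le\mathrm{OPT}+C\big(\mathrm{OPT}^{2/3}\,\Gamma^{1/3}+\Gamma\big). \tag{6}$$
*Consequently, for all $\epsilon\in(0,1]$,*
$$\mathrm{MSE}\le(1+\epsilon)\,\mathrm{OPT}+\frac{C\,HT^3}{(\epsilon\Lambda)^2}. \tag{7}$$
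*Both bounds also hold for the expected surrogate of all the collected data, pilot included. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$ the conditional MSE given the pilot satisfies (6) with $C\ln^{22}(e/\delta)$ in place of $C$.*

The algorithm uses neither $\epsilon$ nor $\delta$, and no variance needs to be bounded away from zero. The condition on $\Lambda$ is harmless: for $T\le\Lambda<16T$, a single trajectory has $\mathrm{MSE}\le H^2/4\le64\Gamma$. Under discounting, a very small bias removes the dependence of the remainder on $T$.

**Corollary 4.2.** *Let $\gamma<1$, $\Lambda\ge16T$ and $\tau=\min\{T,\lceil\ln\Lambda/(1-\gamma)\rceil\}$. Then $\tau\le CH\ln\Lambda$, and HALT run with horizon $\tau$ estimates $J$ with*
$$\mathrm{MSE}\le(1+\epsilon)\,\mathrm{OPT}+\frac{C\,H\tau^3}{(\epsilon\Lambda)^2}\qquad\text{for all }\epsilon\in(0,1].$$

For fixed $\epsilon$, this remainder is $\mathcal O((T/\Lambda)^2H^2\ln\Lambda)$, which improves on the last term of (2) by a factor of order $\sqrt{\Lambda/T}$. The middle term of (2) has no counterpart. Together with Proposition 3.2, this answers the question of Poiani et al. (2023b): the term is a property of RIDO, and the problem does not require it.

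## 5 Lower Bounds

We now allow any randomized algorithm that uses at most $\Lambda$ transitions. It may decide after each reward whether to continue the current trajectory. Let $N_t$ be the number of times it observes step $t$.

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\gamma\in[1/2,1]$, $T\ge4$, $\epsilon\in(0,\epsilon_0]$ and $\Lambda\ge\max\{T/\epsilon,\ H/\epsilon^3\}$.*

*(i) For every algorithm with $N_{T-1}\ge1$, some instance has*
$$\mathbb E F(N)\ge(1+\epsilon)\,\mathrm{OPT}+\frac{c\,H^4}{(\epsilon\Lambda)^2}.$$

*(ii) If also $\Lambda\ge\min\{H^3/\epsilon^3,\ H/\epsilon^5\}$, then for every algorithm and every estimator, biased or not, some instance has*
$$\mathrm{MSE}\ge(1+\epsilon)\,\mathrm{OPT}+\frac{c\,H^4}{(\epsilon\Lambda)^2}.$$

In these ranges, the remainder in (7) is optimal up to a constant when $\gamma=1$ or $T=\mathcal O(1/(1-\gamma))$. For longer horizons, Corollary 4.2 is within a factor $\mathcal O(\ln^3\Lambda)$ of optimal.

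Taking $\gamma=1$ and $\epsilon=(T/\Lambda)^{1/3}$ in (i), and using $\mathrm{OPT}\le T^3/\Lambda$ in (6), we obtain the minimax rate for the surrogate of Poiani et al. (2023b). For $T\ge4$ and $\Lambda\ge CT$,
$$\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \big(\mathbb EF(N)-\mathrm{OPT}\big)=\Theta\big(T^{10/3}\Lambda^{-4/3}\big).$$
Taking $\epsilon=H\Lambda^{-1/3}$ in (ii) shows that the exponent $4/3$ is also optimal for the MSE of arbitrary estimators.

## 6 Related Works

The setting, the estimator and the benchmark come from Poiani et al. (2023a,b). The second of these papers is the closest to ours.

Objectives of the form (3) also arise in unbiased simulation with random truncation (Rhee and Glynn, 2015), including for discounted costs (Cui et al., 2020). For a known profile, Kahalé (2020) found the convex hull solution, and Cui et al. (2021) gave a Lagrangian treatment. Kahalé's numerical procedure already applies the hull to pilot estimates and imposes a floor. We borrow these ideas. Our contribution is the choice of the floor and of the pilot size, together with finite-sample upper and lower bounds. Zheng et al. (2023) adapt the number of levels that are estimated. He and Zheng (2026) study the efficiency lost to parameter estimation for the single-term estimator, whose sampling probabilities need not be ordered.

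In adaptive stratified sampling with $k$ strata and $n$ samples, Carpentier and Munos (2012) established the rate $k^{1/3}n^{-4/3}$, up to a logarithm, for the analogue of the surrogate. Our lower bound follows their idea of pairing a noisy component with a rare Bernoulli one. Their upper bound does not apply here, because time steps are dependent and cannot be sampled separately. Pilots of data-driven size are also used in multifidelity simulation (Xu et al., 2022).

Finally, Lemma A.1 uses the switch relation between slopes and minimizers from shape-constrained estimation (Groeneboom and Jongbloed, 2014), and Lemma A.4 uses the standard peeling device.

## 7 Conclusions and Future Works

The best truncation schedule can be learned with no first-order loss in MSE, whatever the covariances of the rewards. We determined the order of the remainder when the horizon is comparable to the effective horizon.

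Two gaps remain. For $T\gg1/(1-\gamma)$, our bounds differ by a factor of up to $\ln^3\Lambda$. For arbitrary estimators, the lower bound needs a larger budget than it does for the surrogate. We have not optimized the constants or the power of $\ln(e/\delta)$, and we make no claim about empirical performance.

## A Proofs and Derivations

### A.1 Proof of Lemma 3.1

(i) The increments of $\bar W_h+\lambda h$ are $\lambda-w_h$, so $\ell_W(\lambda)$ minimizes this function. This length is an endpoint or a point where the slope strictly changes. It is therefore a vertex of the lower hull, where $W=\bar W$. Since $W\ge\bar W$, it also minimizes $W_h+\lambda h$.

(ii) We have
$$W_{h_x(z)}=\sum_t(W_t-W_{t+1})\mathbf 1\{x_t\le z\},\qquad h_x(z)=\sum_t\mathbf 1\{x_t>z\}.$$
Integrating term by term gives the first identity. By (i), the second integrand equals $\sum_t\min\{w_t/z^2,1\}$, whose integral is $2\sum_t\sqrt{w_t}$.

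(iii) Applying (ii) to $sx$ gives $F_W(x)/s+s|x|\ge2\Psi(W)$ for every $s>0$. Taking the infimum over $s$ proves the inequality. For $x_t=\sqrt{w_t}$, the two integrands in (ii) agree, so $F_W(x)=|x|=\Psi(W)$. ∎

### A.2 Proof of Proposition 3.2

Here $V_0=\gamma^2a^2/4$, $V_1=\gamma^2/4$ and $V_2=0$. The uniform DCS gives $\Lambda\,\mathrm{OPT}\le3V_0$.

Let $k=\Lambda/6$ be the number of batches. Lengths are fixed before a batch is drawn, so the successive trajectories that reach a given step are i.i.d. up to that step. By Hoeffding's inequality and a union bound over $n\le\Lambda$, with probability $1-\mathcal O(1/\Lambda)$ every empirical first or second moment based on $n$ observations is accurate to within $\sqrt{\ln\Lambda/n}$.

After $i$ batches, each step has at least $i$ observations, and RIDO's bonuses are $\mathcal O(\sqrt{\ln\beta/i})$. On the event above, its optimistic coefficients $\hat f_t$ thus converge to $f_t$ as $\Lambda\to\infty$, uniformly over the batches $i\ge\sqrt k$.

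For large $\Lambda$, all these batches have $\hat f_0<0$ and $\hat f_0+\hat f_1>\frac{25}2\hat f_2\ge0$. The first inequality forces $n_0=n_1$ in the relaxed solution. The objective then becomes
$$\frac{2(\hat f_0+\hat f_1)}{6-n_2}+\frac{\hat f_2}{n_2},\qquad 1\le n_2\le2,$$
which is increasing by the second inequality. The relaxed solution is $(5/2,5/2,1)$, and RIDO rounds it to $(3,2,1)$. Hence $N/k\to(3,2,1)$ in probability, and (3) gives $\Lambda F(N)\to2V_0+V_1$. ∎

### A.3 Proof of Theorem 4.1

We first prove three auxiliary lemmas. We then bound the error of a pilot of fixed size and, finally, account for the stopping rule.

#### A.3.1 Preliminaries

Fix $m$. Write $\xi=\hat V-V$, $\ell=\ell_V$ and $\hat\ell=\ell_{\hat V}$, and let $w_t$ be the slopes of $\bar V$. The loss from choosing the empirical length at price $\lambda$ is
$$r(\lambda)=V_{\hat\ell(\lambda)}+\lambda\hat\ell(\lambda)-V_{\ell(\lambda)}-\lambda\ell(\lambda)\ge0.$$
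For a set $\mathcal A\subseteq\{0,\dots,T\}$ containing $T$, define
$$\zeta(\mathcal A)^2=\sum_{h<h'\text{ consecutive in }\mathcal A}\frac{(\xi_h-\xi_{h'})^2}{h'-h}.$$
The next lemma shows that the loss, integrated over prices, is quadratic in the estimation error. Only the error on a set containing the chosen lengths matters, so large values of $V_h$ inside a block of cancelling rewards play no role.

**Lemma A.1 (Quadratic stability).** *We have $\max_{h\in\mathcal A}|\xi_h|\le\sqrt T\,\zeta(\mathcal A)$. If $I\subset(0,\infty)$ is a compact interval and $\ell(\lambda),\hat\ell(\lambda)\in\mathcal A$ for all $\lambda\in I$, then*
$$\int_Ir(\lambda)\,d\lambda\le2\,\zeta(\mathcal A)^2.$$

*Proof.* For consecutive $h<h'$ in $\mathcal A$ and $h\le t<h'$, set $e_t=(\xi_h-\xi_{h'})/(h'-h)$. Set $e_t=0$ for $t<\min\mathcal A$. Then $\sum_te_t^2=\zeta(\mathcal A)^2$. Since $\xi_T=0$, we have $\xi_h=\sum_{t\ge h}e_t$ for $h\in\mathcal A$, and Cauchy–Schwarz gives the first claim.

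Let $c_t$ and $\hat c_t$ be the projections of $w_t$ and $\hat w_t$ onto $I$. For $\lambda$ in the interior of $I$, we have $t<\ell(\lambda)$ if and only if $c_t>\lambda$, and likewise for $\hat\ell$ and $\hat c_t$. Put $D=\int_Ir$.

Since $V\ge\bar V$, with equality at $\ell(\lambda)$,
$$r(\lambda)\ge\sum_{\min(\ell,\hat\ell)\le t<\max(\ell,\hat\ell)}|w_t-\lambda|.$$
An index $t$ occurs in this sum when exactly one of $c_t,\hat c_t$ exceeds $\lambda$. Also $|w_t-\lambda|\ge|c_t-\lambda|$. Integration gives $D\ge\frac12\sum_t(c_t-\hat c_t)^2$.

On the other hand, $\hat\ell(\lambda)$ minimizes $\hat V_h+\lambda h$, so
$$r(\lambda)\le\xi_{\ell(\lambda)}-\xi_{\hat\ell(\lambda)}=\sum_te_t\big(\mathbf 1\{c_t\le\lambda\}-\mathbf 1\{\hat c_t\le\lambda\}\big).$$
Integration and Cauchy–Schwarz give $D\le\sum_te_t(\hat c_t-c_t)\le\zeta(\mathcal A)\sqrt{2D}$. ∎

Let $\lambda_0=H/m$. For integers $j\ge0$, define the deterministic nested sets $\mathcal A_j=\{h:V_h\le4^j\lambda_0T\}$, and write $\zeta_j=\zeta(\mathcal A_j)$.

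**Lemma A.2 (Estimation error).** *There is a random variable $\eta\ge1$, with $\|\eta\|_p\le Cp$ for all $p\ge2$, such that*
$$\zeta_j\le\eta\,2^{5j/4}\lambda_0\sqrt T\qquad\text{for all }j\ge0.$$

*Proof.* We use the moment form of Bernstein's inequality (Boucheron et al., 2013, Theorems 2.10 and 2.3). For bounded i.i.d. variables $X_i$ and $p\ge2$,
$$\Big\|\frac1m\sum_{i=1}^m(X_i-\mathbb EX_i)\Big\|_p\le Cp\Big(\frac{\|X_1\|_2}{\sqrt m}+\frac{\|X_1\|_\infty}m\Big).$$
Let $\Delta_h=(Y_h^{(1)}-Y_h^{(2)})/\sqrt2$, so that $\mathbb E\Delta_h^2=V_h$ and $|\Delta_h|\le H$. Take $h<h'$ in $\mathcal A_j$, and put $G=\sum_{t=h}^{h'-1}\gamma^t$ and $X=\Delta_h^2-\Delta_{h'}^2$. Since $|\Delta_h-\Delta_{h'}|\le G$, we have $|X|\le G(|\Delta_h|+|\Delta_{h'}|)$. Hence
$$\|X\|_2\le2^{j+1}G\sqrt{\lambda_0T},\qquad\|X\|_\infty\le2GH.$$
The difference $\xi_h-\xi_{h'}$ is a centered average of $m$ independent copies of $X$. As $H\le T$, it follows that
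$$\|\xi_h-\xi_{h'}\|_p\le Cp\,2^jG\sqrt{HT}/m.$$
Now $G^2/(h'-h)\le\sum_{t=h}^{h'-1}\gamma^{2t}$, and $\sum_t\gamma^{2t}\le H$. The triangle inequality in $L^{p/2}$, applied to $\zeta_j^2$, yields $\|\zeta_j\|_p\le Cp\,2^j\lambda_0\sqrt T$. It remains to take
$$\eta=1+\sum_{j\ge0}\frac{\zeta_j}{2^{5j/4}\lambda_0\sqrt T}.\qquad∎$$

**Lemma A.3 (Rounding).** *If $y$ is a schedule and $N_t=\lfloor y_t+U\rfloor+1$, then $\mathbb E_UF(N)\le F(y)$. Moreover, adding the same positive number to all entries of a schedule does not increase $F$.*

*Proof.* The function $\phi(z)=\mathbb E_U[1/(\lfloor z+U\rfloor+1)]$ interpolates $k\mapsto1/(k+1)$ linearly and vanishes at infinity. On $(k,k+1)$,
$$-\phi'(z)=\frac1{(k+1)(k+2)}\le\frac1{z^2}.$$
Thus $\phi(y_t)-\phi(y_{t-1})\le1/y_t-1/y_{t-1}$ for every $t\ge0$. Multiplying by $V_t\ge0$ and summing as in (3) proves the first claim. The second holds because a common positive shift does not increase any of the differences in (3). ∎

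#### A.3.2 HALT analysis

Define $x^{(m)}$ for all powers of two $m$ from one infinite sequence of pilot trajectories. Put
$$\psi=\frac{\Psi(V)}\kappa,\qquad s_m=\frac{|x^{(m)}|}\kappa,\qquad\rho_m=\frac{F(x^{(m)})+|x^{(m)}|-2\Psi(V)}\kappa.$$
Lemma 3.1(iii) and the arithmetic–geometric mean inequality give
$$s_m\le2\psi+\rho_m,\qquad\rho_m\ge\frac{(\psi-s_m)^2}{s_m},\qquad F(x^{(m)})\,|x^{(m)}|\le\kappa^2\Big(\psi+\frac{\rho_m}2\Big)^2. \tag{8}$$
Also $\psi\le1$, because the constant schedule gives $\Psi(V)^2\le TV_0\le TH^2\le\kappa^2$.

**Lemma A.4 (Error of a fixed pilot).** *For all $m$ and $p\ge2$, we have $\|\sqrt m\,\rho_m\|_p\le Cp^{16/3}$.*

*Proof.* By (4), $h_{x^{(m)}}(z)$ equals $T$ if $z^2<\lambda_0$, and equals $\hat\ell(z^2)$ otherwise. Lemma 3.1(ii) and the substitution $\lambda=z^2$ give
$$\kappa\rho_m\le T\sqrt{\lambda_0}+\int_{\lambda_0}^\infty\frac{r(\lambda)}{2\lambda^{3/2}}\,d\lambda. \tag{9}$$

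Fix $k\ge0$ and $\lambda\in I_k=[4^k\lambda_0,4^{k+1}\lambda_0]$. Comparison with the length $T$ shows that $V_{\ell(\lambda)}\le\lambda T$ and $\hat V_{\hat\ell(\lambda)}\le\lambda T$. In particular, $\ell(\lambda)\in\mathcal A_{k+1}$.

Let $j$ be the least index with $\hat\ell(\lambda)\in\mathcal A_j$. If $j\ge1$, Lemmas A.1 and A.2 give
$$4^{j-1}<\frac{V_{\hat\ell(\lambda)}}{\lambda_0T}\le\frac{\hat V_{\hat\ell(\lambda)}+\sqrt T\zeta_j}{\lambda_0T}\le4^{k+1}+\eta\,2^{5j/4}.$$
Hence either $4^j<32\cdot4^k$ or $2^{3j/4}<8\eta$. In both cases, and also when $j=0$, we have $2^j\le16\eta^{4/3}2^k$.

Let $j_k$ be the largest integer satisfying this last inequality. Both lengths lie in $\mathcal A_{j_k}$ throughout $I_k$. Lemma A.1 is deterministic, so it applies to this random set:
$$\int_{I_k}\frac{r(\lambda)}{2\lambda^{3/2}}\,d\lambda\le\frac{\zeta_{j_k}^2}{8^k\lambda_0^{3/2}}\le\frac{\eta^2(16\eta^{4/3}2^k)^{5/2}}{8^k}\,T\sqrt{\lambda_0}=2^{10}\eta^{16/3}\,2^{-k/2}\,T\sqrt{\lambda_0}.$$
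Sum over $k$ in (9), and use $T\sqrt{\lambda_0}=\kappa/\sqrt m$. This gives $\sqrt m\,\rho_m\le2^{12}\eta^{16/3}$, and Lemma A.2 concludes the proof. ∎

The stopping rule aims at the pilot size $\mu=\min\{q,(q/\psi)^{2/3}\}\ge1$, where $\mu=q$ if $\psi=0$.

**Lemma A.5 (Stopping rule).** *There is a random variable $\chi\ge1$, with $\|\chi\|_p\le Cp^{16/3}$ for all $p\ge2$, such that*
$$\rho_M\le3\chi^2\mu^{-1/2}\qquad\text{and}\qquad M\le32\chi^4\mu.$$

*Proof.* Let $\chi=1+\sum_m\sqrt m\,\rho_m\min\{m/\mu,\mu/m\}^{1/4}$, where $m$ runs over the powers of two. The weights have a bounded sum, so Lemma A.4 gives the moment bound. By construction,
$$\rho_m\le\chi\mu^{-1/2}(\mu/m)^{3/4}\ \text{ if }m\le\mu,\qquad\rho_m\le\chi\mu^{-1/2}(\mu/m)^{1/4}\ \text{ if }m\ge\mu. \tag{10}$$

The bound on $\rho_M$ is immediate if $M\ge\mu$. If $M<\mu$, combine the stopping condition with (8), (10), $\psi\mu^{3/2}\le q$ and $\mu\le q$:
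$$q\le M^{3/2}(2\psi+\rho_M)\le2q(M/\mu)^{3/2}+\chi q(M/\mu)^{3/4}\le3\chi q(M/\mu)^{3/4}.$$
Thus $(\mu/M)^{3/4}\le3\chi$, and (10) gives the bound on $\rho_M$.

For the bound on $M$, we may assume $M>4\mu$. Since $M<2q$, this forces $\mu<q$. Therefore $\psi\mu^{3/2}=q$ and $\psi>\mu^{-1/2}$. The algorithm did not stop at $m=M/2>2\mu$, so $s_m<qm^{-3/2}<\psi/2$. By (8), $\rho_m\ge\psi/2>\mu^{-1/2}/2$. Now (10) gives $m\le16\chi^4\mu$. ∎

*Proof of Theorem 4.1.* The budget was checked in Section 4.1. Given the pilot and $U$, the DCS is fixed and the data are fresh. The estimator is therefore conditionally unbiased, with conditional variance $F(N)$. By Lemma A.3, (5), (8) and Lemma A.5, its conditional MSE given the pilot satisfies
$$\mathbb E_UF(N)\le\frac{\kappa^2}\Lambda\Big(\psi+\frac{\rho_M}2\Big)^2\Big(1+\frac M{2q}\Big)\le\frac{\kappa^2}\Lambda\Big[\psi^2+16\chi^4\Big(\frac{\psi^2\mu}q+\frac\psi{\sqrt\mu}+\frac1\mu\Big)\Big].$$
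If $\mu=q$, then $\psi^2\le1/q$, and each of the last three terms is at most $1/q$. Otherwise the first two equal $\psi^{4/3}q^{-1/3}$, and the third is smaller because $\psi>\mu^{-1/2}$. Since $\kappa^2\psi^2/\Lambda\le\mathrm{OPT}$ and $\kappa^2/(\Lambda q)=16\Gamma$, we obtain
$$\mathbb E_UF(N)\le\mathrm{OPT}+C\chi^4\big(\mathrm{OPT}^{2/3}\Gamma^{1/3}+\Gamma\big).$$

Taking expectations proves (6), and Young's inequality gives (7). The counts including the pilot are $N_t+2M$, so the claim about the surrogate follows from Lemma A.3. Finally, Markov's inequality with $p=\max\{2,\ln(1/\delta)\}$ gives $\chi\le e\|\chi\|_p$ with probability at least $1-\delta$. On this event, $\chi^4\le Cp^{64/3}\le C\ln^{22}(e/\delta)$. ∎

### A.4 Proof of Corollary 4.2

The bound on $\tau$ follows from $H\ge(1-e^{-1})\min\{T,1/(1-\gamma)\}$. If $\tau=T$, the claim is (7).

Otherwise $\sum_{t\ge\tau}\gamma^t\le\gamma^\tau H\le H/\Lambda$, so the squared bias is at most $H^2/\Lambda^2$. Deleting the steps $t\ge\tau$ from the estimator of an optimal DCS changes it by at most $H/\Lambda$. The benchmark of the shortened problem is thus at most
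$$\big(\sqrt{\mathrm{OPT}}+H/\Lambda\big)^2\le(1+\epsilon)\,\mathrm{OPT}+\frac{2H^2}{\epsilon\Lambda^2}.$$
Apply (7) to the shortened problem, use $H\le1/(1-\gamma)\le\tau$, and replace $\epsilon$ by $\epsilon/3$. ∎

### A.5 Proof of Theorem 5.1

We construct a prior on instances and compare the average risk with the average of $\mathrm{OPT}$. Set
$$K=136,\qquad\epsilon_0=\frac1{10K^2},\qquad L=\max\{1,\lfloor H/4\rfloor\}.$$
Then $H/8\le L\le H$ and $4L\le T$. Also $\gamma^{4L}\ge\min\{\gamma^4,\gamma^H\}\ge1/16$, because $\gamma^{1/(1-\gamma)}\ge1/4$ on $[1/2,1)$. Let $d=L$ for part (i), and $d=\lceil\epsilon L\rceil$ for part (ii).

**The instances.** Each trajectory draws independent bits $Z\sim\mathrm{Bernoulli}(\theta)$ and $Z'\sim\mathrm{Bernoulli}(\theta')$. For a number $\alpha\in(0,1]$ chosen below, let
$$R_t=\alpha Z\ \text{ for }L\le t<L+d,\qquad R_t=Z'\ \text{ for }3L\le t<4L,$$
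and let all other rewards be zero. Put $\sigma^2=\theta(1-\theta)$. Then $V=\sigma^2W+\theta'(1-\theta')W'$, with the nonincreasing profiles
$$W_h=\Big(\alpha\sum_{t=\max(h,L)}^{L+d-1}\gamma^t\Big)^2,\qquad W'_h=\Big(\sum_{t=\max(h,3L)}^{4L-1}\gamma^t\Big)^2.$$
Let $A=\sqrt{W_0}$ and $B=\sqrt{W_0'}\in[L/16,L]$, so that $J=A\theta+B\theta'$.

We may view $W$ as a profile of horizon $L+d$. This leaves $\Psi(W)$ unchanged and makes all its slopes positive. We have
$$A^2(L+1)\le\Psi(W)^2\le A^2(L+d). \tag{11}$$
The upper bound is Cauchy–Schwarz. The lower bound holds because $W_h\ge A^2(1-h/(L+1))_+$ and $\Psi$ is monotone by Lemma 3.1(ii).

Define the real numbers
$$m=\frac{K\epsilon\Lambda}L\ge1,\qquad p=\frac1{2m},\qquad\omega=K^{-2},\qquad u=\frac{B^2}{16K^3\epsilon m^2},$$
and choose $\alpha$ so that $\Psi(W)^2=u\Lambda$. To check that $\alpha\le1$, note that the budget conditions give $\Lambda\ge L^3/(\epsilon^3d^2)$ in both parts. Hence
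$$u\Lambda\le\frac{L^4}{16K^5\epsilon^3\Lambda}\le\frac{d^2L}{256},$$
while (11) gives $\Psi(W)^2\ge d^2L/256$ at $\alpha=1$.

Under the prior, $\theta$ is uniform on $[0,1]$. Independently, $\theta'=p$ with probability $\omega$, and $\theta'=0$ otherwise. Note that $\mathbb E\sigma^2=1/6$ and $\omega B^2/m^2=16Ku\epsilon$.

**The benchmark.** Let $n'=0$ if $\theta'=0$, and $n'=Km$ if $\theta'=p$. Take the optimal schedule $x$ for $W$ with $|x|=\Lambda-T-4Ln'$, extended by zeros. Then $n_t=\lfloor x_t+n'\mathbf 1\{t<4L\}\rfloor+1$ is a DCS of cost at most $\Lambda$. Since $W$ and $W'$ are nonincreasing,
$$\mathrm{OPT}\le\frac{\sigma^2u\Lambda}{\Lambda-T-4Ln'}+\mathbf 1\{\theta'=p\}\,\frac{B^2p}{Km}.$$
Use $T\le\epsilon\Lambda$, $4LKm=4K^2\epsilon\Lambda$, and $1/(1-z)\le1+2z$ on $[0,1/2]$. Averaging over the prior gives
$$\mathbb E\,\mathrm{OPT}\le\frac u6(1+2\epsilon+8\omega K^2\epsilon)+8u\epsilon=\frac u6(1+58\epsilon). \tag{12}$$

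**The risk.** Let $N'=N_{3L}$ and $g(\theta)=\mathbb P_{\theta,0}(N'\le m)$. We show that, in both parts, the average risk is at least
$$u\,\mathbb E\Big[\sigma^2\Big(1-2\epsilon+\frac{LN'}\Lambda\Big)\Big]+\frac{Ku\epsilon}4\,\mathbb Eg(\theta). \tag{13}$$

*Part (i).* The steps $2L,\dots,3L-1$ cost at least $LN'$. Lemma 3.1(iii), with horizon $L+d$, gives
$$F_W(N)\ge\frac{u\Lambda}{\Lambda-LN'}\ge u\Big(1+\frac{LN'}\Lambda\Big).$$
Also $F_{W'}(N)\ge B^2/N'$. On a history with $N'\le m$ in which every observed $Z'$ is zero, the likelihood ratio of $\theta'=p$ to $\theta'=0$ is $(1-p)^{N'}\ge1/2$. Thus $\mathbb P_{\theta,p}(N'\le m)\ge g(\theta)/2$. The second component of the surrogate therefore contributes at least
$$\omega\cdot\frac p2\cdot\frac{B^2}m\cdot\frac{\mathbb Eg}2=2Ku\epsilon\,\mathbb Eg.$$
This proves (13).

*Part (ii).* Whatever the sampling rule, the likelihood is proportional to a product of two Bernoulli likelihoods. So $\theta$ and $\theta'$ are independent given the history $\mathcal D$, and every estimator has average MSE at least
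$$A^2\,\mathbb E\,\mathbb V\mathrm{ar}(\theta\mid\mathcal D)+B^2\,\mathbb E\,\mathbb V\mathrm{ar}(\theta'\mid\mathcal D).$$
If $k$ of the $N_L$ observed bits $Z$ equal one, the posterior of $\theta$ is $\mathrm{Beta}(k+1,N_L-k+1)$. Hence
$$\mathbb V\mathrm{ar}(\theta\mid\mathcal D)=\frac{(k+1)(N_L-k+1)}{(N_L+2)^2(N_L+3)}=\frac{\mathbb E[\sigma^2\mid\mathcal D]}{N_L+2}.$$
The budget gives $(L+1)N_L+2LN'\le\Lambda$, and we have $2(L+1)\le T\le\epsilon\Lambda$. By (11) and $d-1\le\epsilon L$, we also have $A^2(L+1)\ge(1-\epsilon)u\Lambda$. Consequently,
$$\frac{A^2}{N_L+2}\ge\frac{(1-\epsilon)u}{1+\epsilon-2LN'/\Lambda}\ge(1-\epsilon)u\Big(1-\epsilon+\frac{2LN'}\Lambda\Big)\ge u\Big(1-2\epsilon+\frac{LN'}\Lambda\Big).$$
This yields the first term of (13).

The event $\{\theta'=0,\ N'\le m\}$ has probability at least $\mathbb Eg/2$. On it, the posterior odds of $\theta'=p$ are $o=\frac\omega{1-\omega}(1-p)^{N'}\in[\omega/2,1]$, so
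$$\mathbb V\mathrm{ar}(\theta'\mid\mathcal D)=\frac{p^2o}{(1+o)^2}\ge\frac\omega{32m^2}.$$
The contribution is at least $\omega B^2\,\mathbb Eg/(64m^2)=Ku\epsilon\,\mathbb Eg/4$, which is the second term of (13).

**Combining the bounds.** When $N'>m$, we have $LN'/\Lambda>K\epsilon$. Since $\mathbb P(\theta'=0)\ge1/2$ and $\sigma^2\le1/2$, expression (13) is at least
$$\frac u6(1-2\epsilon)+\frac{Ku\epsilon}2\,\mathbb E\Big[\sigma^2(1-g)+\frac g2\Big]\ge\frac u6\Big(1-2\epsilon+\frac{K\epsilon}2\Big)=\frac u6(1+66\epsilon).$$
By (12), $(1+\epsilon)\,\mathbb E\,\mathrm{OPT}\le\frac u6(1+60\epsilon)$. On some instance, the risk therefore exceeds $(1+\epsilon)\,\mathrm{OPT}$ by at least
$$u\epsilon=\frac{B^2L^2}{16K^5(\epsilon\Lambda)^2}\ge\frac{c\,H^4}{(\epsilon\Lambda)^2}.\qquad∎$$
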